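\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title{Output Injection and the Number of Auxiliary States for Linear Systems with Quadratic Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system with $n$ states and quadratic outputs is known to admit a bilinear immersion with $m\le n(n+1)/2$ auxiliary states. This letter asks how many of them can be saved by letting the extended system depend on the measured output, as Kalman-type observers allow. For homogeneous outputs, no smooth immersion whose output equation is regular at the origin saves any. For a fully actuated system with one nondegenerate quadratic output, no smooth immersion that is regular at some point saves more than the fraction $2/(n+1)$, even locally. In other cases the savings are large. For the square of a linear output, one auxiliary state suffices if the output equation may be implicit. For almost every unforced single-output system, $n^2/6+O(n)$ cubic auxiliary states replace $n(n+1)/2$ quadratic ones, with a linear output and global exponential state estimation. This last count is optimal up to $O(n)$ among polynomial auxiliary states of degree at most three.
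\end{abstract}

\section{Introduction}
\subsection{Motivation}

\IEEEPARstart{I}{mmersion} turns a nonlinear estimation problem into a linear one at the price of additional states. The Riccati equation of the resulting observer grows with the square of the extended dimension, so it is natural to ask how small this dimension can be.

We study this question for the systems
\begin{subequations}\label{sys}
\begin{align}
\dot x&=Ax+Bu,\\
y_i&=h_i(x):=\tfrac12x^\top C_ix+d_i^\top x,\quad i=1,\dots,q,
\end{align}
\end{subequations}
where $x\in\R^n$, $u\in\R^p$, and the $C_i$ are symmetric. Range-based localization is a typical source of such models \cite{HS17}. Berkane, Theodosis, Hamel and Dimarogonas \cite{BTHD} immerse \eqref{sys} into
\begin{equation}\label{bil}
\dot z=\mathcal A(u)z+\mathcal Bu,\qquad y=\mathcal Cz
\end{equation}
by appending $m$ quadratic forms to $x$, and they identify $m$ as the minimum needed to reach this form. Generically, $m=n(n+1)/2$.

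A Kalman-type observer does not require the form \eqref{bil}. Since $y$ is as well known as $u$, the observer can be run on any model
\begin{subequations}\label{ext}
\begin{align}
\dot z&=\mathcal A(u,y)z+\mathcal B(u,y),\label{ext:dyn}\\
\mathcal D(y)&=\mathcal C(y)z.\label{ext:out}
\end{align}
\end{subequations}
Here the coefficients are arbitrary smooth functions, and the components of $z$ need not be quadratic in $x$. The linear algebra that gives $m$ no longer applies, because these components need not span an invariant space. Our purpose is to find out how far below $m$ one can go in this larger class.

\subsection{Literature Review}

Without output injection, immersion into a state-affine system is governed by the observation space \cite{FK83}. For \eqref{sys}, explicit constructions were given in \cite{TBD20} for a class of single-output systems and in \cite{BTHD} in general. Related embeddings handle range measurements on groups \cite{LS25}. The recent observers of \cite{YOZBP} treat polynomial outputs by lifting to all monomials, which for \eqref{sys} again adds $n(n+1)/2$ states.

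Linearization by output injection goes back to \cite{KI83}. Immersions up to output injection were studied in \cite{J03,BS04}, and implicit output equations such as \eqref{ext:out} in \cite{GR98}. Kalman-type observers for state-affine models can be found in \cite{HL90,BBH96}. These works mainly concern the existence of a normal form and the design of the observer. We are not aware of a lower bound of order $n^2$ on the dimension of \eqref{ext}, or of a time-invariant immersion of \eqref{sys} that improves the generic count of \cite{BTHD}.

Two of our lemmas have antecedents in commutative algebra. Lemma~\ref{lem:restr} is a weak form of Green's hyperplane restriction theorem \cite{G89}. The threshold $n^2/6$ is the one at which generic quadratic forms acquire linear syzygies \cite{HL87}, and the device of multiplying quadratic equations by variables before linearizing is also used in \cite{CKPS}. The derivatives of one output are far from being a generic family of forms, so we give a separate proof of the rank property that we need.

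\subsection{Contributions}

We call \eqref{ext:out} \emph{regular} at a point if it determines $y$ from $z$ to first order there. The explicit equation $y=\mathcal Cz$ is regular everywhere.

We first prove lower bounds that hold for all smooth immersions and all smooth coefficients. If the outputs are homogeneous and \eqref{ext:out} is regular at the origin, then $m$ auxiliary states are necessary, so the count of \cite{BTHD} is exactly optimal (Theorem~\ref{thm:exact}). If $q=1$ and $\rank(CB)=n$, then regularity at any one point already forces $\frac{n-1}{n+1}m$ auxiliary states, on every open set (Theorem~\ref{thm:local}).

We then show that neither bound survives the removal of its hypotheses. For $y=\frac12(c^\top x)^2$ and any $A$ and $B$, one auxiliary state suffices with an implicit output equation (Theorem~\ref{thm:one}). For $B=0$, $q=1$, $n\ge3$ and almost every $(A,C,d)$, we construct an immersion with explicit output and $\lfloor(n+2)(n+4)/6\rfloor$ auxiliary states, asymptotically one third of $m$. It yields a globally and exponentially convergent estimate of $x$. For the same systems, an immersion that is regular somewhere and appends polynomials of degree at most three to $x$ needs at least $(n+2)^2/6-1$ of them (Theorem~\ref{thm:third}).

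\section{Notation}

Inputs are continuous, and time intervals have positive length. We write $h=(h_1,\dots,h_q)^\top$, drop the index when $q=1$, and denote Jacobians by $D$. ``Almost every'' means outside a proper algebraic subset.

Let $\mathbb M_n$ be the space of real symmetric $n\times n$ matrices, and let $\mathbf L_A(X)=XA+A^\top X$. The auxiliary states of \cite{BTHD} correspond to a basis of
\begin{equation*}
\mathbb S:=\spn\{\mathbf L_A^k(C_i):k\ge0,\ 1\le i\le q\},\qquad m:=\dim\mathbb S.
\end{equation*}
The matrices $e^{A^\top t}C_ie^{At}$, with $t$ in any interval, also span $\mathbb S$. For a subspace $E\subset\R^n$, we let $m(E)$ be the dimension of the space of restrictions to $E$ of the quadratic forms in $\mathbb S$.

An \emph{immersion of dimension $N$} on an open set $\Omega\subset\R^n$ is a smooth map $T:\Omega\to\R^N$ with injective Jacobian such that, for all $x\in\Omega$ and $u\in\R^p$,
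\begin{subequations}\label{imm}
\begin{align}
DT(x)(Ax+Bu)&=\mathcal A(u,h(x))T(x)+\mathcal B(u,h(x)),\label{imm:dyn}\\
\mathcal D(h(x))&=\mathcal C(h(x))T(x).\label{imm:out}
\end{align}
\end{subequations}
The coefficients are smooth for $y$ in a neighborhood of $h(\Omega)$, and \eqref{imm:out} may have any number of rows. The number of \emph{auxiliary states} is $N-n$. The immersion is \emph{regular at $x$} if
\begin{equation}\label{J}
J(x):=\frac{\partial}{\partial y}\big[\mathcal D(y)-\mathcal C(y)T(x)\big]_{y=h(x)}
\end{equation}
has rank $q$. The regular points form an open set. The output is \emph{explicit} if $\mathcal D(y)=y$ and $\mathcal C$ is constant, in which case $J=I_q$.

Along a trajectory of \eqref{sys}, the model \eqref{ext} is a linear time-varying (LTV) system. Its observability always refers to the pair $(\mathcal A(u(t),y(t)),\mathcal C(y(t)))$.

\begin{rem}
Some condition is needed to exclude the equation $0=0$, and regularity at one point is a mild one. Let $q=1$, let $\mathcal C$ and $\mathcal D$ be analytic on an interval, and put $R(x,y)=\mathcal D(y)-\mathcal C(y)T(x)$. Unless $R$ vanishes for all $x$ and all $y$, there is a least $k\ge1$ with $\partial_y^kR(x,h(x))\not\equiv0$. Replacing $\mathcal C$ and $\mathcal D$ by their derivatives of order $k-1$ then makes the same map $T$ regular somewhere.
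\end{rem}

Finally, $\mathbb P_k$ denotes the real polynomials in $x$ of degree at most $k$, and $(\mathcal Lf)(x):=Df(x)Ax$. The operator $\mathcal L$ maps each space of homogeneous polynomials into itself. Its eigenvalues on $\mathbb P_k$ are the sums of at most $k$ eigenvalues of $A$, with repetition allowed and the empty sum included.

\section{Lower Bounds}\label{sec:lower}
\subsection{Multi-Output Systems}

Output injection helps through products of $y$ with $z$. Suppose that a perturbation of the initial state leaves $y$ unchanged to first order. The product of the perturbations of $y$ and $z$ is then of third order, so the second-order change of $y$ must be generated by the linearization of \eqref{ext}. We use this observation to count states.

Let $\bar x$ be a trajectory of \eqref{sys} on $[0,\tau]$. A subspace $E\subset\R^n$ is \emph{invisible} along $\bar x$ if
\begin{equation}\label{invis}
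Dh(\bar x(t))e^{At}v=0\quad\text{for all }v\in E,\ t\in[0,\tau].
\end{equation}
We introduce two spaces of functions from $[0,\tau]$ to $\R^q$:
\begin{align*}
\mathcal Y_1&:=\{t\mapsto Dh(\bar x(t))e^{At}v:\ v\in\R^n\},\\
\mathcal Y_2(E)&:=\spn\{t\mapsto(v^\top e^{A^\top t}C_ie^{At}v)_{i=1}^q:\ v\in E\}.
\end{align*}

\begin{lemma}\label{lem:var}
Let an immersion of dimension $N$ be defined and regular at every point of $\bar x$, and let $E$ be invisible along $\bar x$. Then $\dim\mathcal Y_2(E)=m(E)$ and
\begin{equation}\label{count}
N\ge\dim E+\dim\big(\mathcal Y_1+\mathcal Y_2(E)\big).
\end{equation}
\end{lemma}

All lemmas are proved in the Appendix.

Suppose that $Dh$ vanishes along a trajectory that starts at a regular point. For small $\tau$ the lemma applies with $E=\R^n$, and it gives $N\ge n+m$. Homogeneous outputs admit the trajectory $\bar x=0$, with $u=0$. If $q=1$ and $\rank(CB)=n$, a constant input holds the state at the critical point $-C^{-1}d$. We have thus proved our first result.

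\begin{thm}\label{thm:exact}
Suppose that some trajectory of \eqref{sys} starting at $x^*$ satisfies $C_i\bar x(t)+d_i=0$ for all $i$ on an interval $[0,\tau]$. Then every immersion that is defined near $x^*$ and regular at $x^*$ has at least $m$ auxiliary states. The hypothesis holds with $x^*=0$ if all $d_i=0$, and with $x^*=-C^{-1}d$ if $q=1$ and $\rank(CB)=n$.
\end{thm}

The immersion of \cite{BTHD} attains this bound. For these systems, $m$ is therefore the exact minimum over all global immersions with explicit output, whatever the output injection.

\subsection{Single-Output Systems}

Theorem~\ref{thm:exact} says nothing about a design that avoids the critical point or degenerates there. Using the range $\sqrt{2y}$ in place of $y=\frac12\|x\|^2$ is one such design. When there are enough inputs, we can cover these cases by steering the state so that a large subspace stays invisible.

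Let $q=1$ and $\rho:=\rank(CB)$, and consider an immersion that is regular somewhere. We need to know how much of $\mathbb S$ survives on a hyperplane.

\begin{lemma}\label{lem:restr}
For almost every $g\in\R^n$, one has $m(g^\perp)\ge\frac{n-1}{n+1}m$.
\end{lemma}

Assume first that $\rho=n$, so that $C$ is invertible and $B$ has rank $n$. Since the regular set is open, it contains a point $x^*$ for which $g:=Cx^*+d$ is nonzero and satisfies Lemma~\ref{lem:restr}. Put $E=g^\perp$. The space $\mathcal Y_2(E)$ is finite-dimensional and consists of restrictions of entire functions. We can therefore fix $\beta\in\R$ such that $e^{\beta t}\notin\mathcal Y_2(E)$, whatever $\tau$ is. The curve
\begin{equation*}
\bar x(t):=C^{-1}\big(e^{\beta t}e^{-A^\top t}g-d\big)
\end{equation*}
starts at $x^*$, and it is a trajectory because $B$ has rank $n$. It remains in the regular set for small $\tau$, and
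\begin{equation*}
Dh(\bar x(t))e^{At}v=e^{\beta t}g^\top v.
\end{equation*}
Hence $E$ is invisible and $\mathcal Y_1=\R e^{\beta t}$. Inequality \eqref{count} becomes
\begin{equation}\label{hyper}
N\ge(n-1)+1+m(g^\perp)\ge n+\tfrac{n-1}{n+1}m.
\end{equation}

Now let $\rho\ge2$ be arbitrary, and let $x^*$ be any regular point. The restriction of $B^\top C$ to $\ker Dh(x^*)$ has rank at least $\rho-1$. Choose a subspace $E\subset\ker Dh(x^*)$ of dimension $\rho-1$ on which $B^\top C$ is injective. Let the columns of $W_0$ be a basis of $E$, and put $W(t)=e^{At}W_0$. Along \eqref{sys},
\begin{multline*}
\frac{d}{dt}\big[W^\top(Cx+d)\big]\\
=W^\top\big(A^\top(Cx+d)+CAx\big)+W^\top CBu.
\end{multline*}
For small $t$, the matrix $W^\top CB$ has full row rank, so a smooth time-varying feedback cancels the right-hand side. The bracket vanishes at $t=0$, $x=x^*$. Thus $E$ is invisible along the resulting trajectory, and $N\ge\rho-1+m(E)$. If $\mathbb S=\mathbb M_n$, then $m(E)=\rho(\rho-1)/2$. These computations give the next theorem, whose second part is trivial for $\rho\le1$.

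\begin{thm}\label{thm:local}
Let $q=1$ and $\rho=\rank(CB)$. Consider an immersion of dimension $N$ on any open set, regular at one point at least.
\begin{enumerate}
\item[(i)] If $\rho=n$, then $N-n\ge\frac{n-1}{n+1}m$.
\item[(ii)] If $m=n(n+1)/2$, then $N\ge\rho(\rho+1)/2-1$.
\end{enumerate}
\end{thm}

Part (i) holds for every $A$. When $m=n(n+1)/2$, it shows that at most $n$ auxiliary states can be saved.

\section{Immersions with Fewer States}\label{sec:upper}
\subsection{The Square of a Linear Output}

Let $y=\frac12s^2$ with $s=c^\top x$, and let $(A,c^\top)$ be observable. Suppose for the moment that the sums $\lambda_a+\lambda_b$, $a\le b$, of the eigenvalues of $A$ are distinct. Then $s^2$ has a nonzero component along each quadratic eigenvector of $\mathcal L$, and so $m=n(n+1)/2$. By Theorem~\ref{thm:exact}, a global immersion with explicit output needs all of these states.

For any $A$ and $B$, however, the single variable $\xi:=s^3/6$ satisfies
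\begin{subequations}\label{one}
\begin{align}
\dot\xi&=y\,c^\top(Ax+Bu),\qquad \dot x=Ax+Bu,\\
0&=3\xi-y\,c^\top x.
\end{align}
\end{subequations}
This is a global immersion, and it is regular exactly where $s\ne0$.

To study its observability, let $\chi$ be the characteristic polynomial of $A$, and put $\nu(\sigma)=c^\top\operatorname{adj}(\sigma I_n-A)B$. For an input of class $C^{n-1}$, the signal
\begin{equation}\label{w}
w:=\nu(d/dt)u=\chi(d/dt)s
\end{equation}
is continuous and does not depend on the initial state.

Let $(\tilde\xi,\tilde x)$ solve the homogeneous LTV system with zero output on a compact interval, and put $e=c^\top\tilde x$. Then $\dot{\tilde\xi}=y\dot e$ and $3\tilde\xi=ye$. Eliminating $\tilde\xi$ gives $2y\dot e=\dot ye$, that is,
\begin{equation*}
s\,(s\dot e-\dot se)=0.
\end{equation*}
The continuous function $s\dot e-\dot se$ vanishes on $\{s\ne0\}$ and in the interior of $\{s=0\}$, hence everywhere. If $\tilde x\ne0$, then $e$ is a nonzero analytic function and has finitely many zeros. Between them, $s$ is a constant multiple of $e$. Since $\chi(d/dt)e=0$ and $w$ is continuous, this forces $w\equiv0$. Consequently, $w\not\equiv0$ implies $\tilde x=0$ and $\tilde\xi=0$.

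If instead $w\equiv0$, the zero-state response of $s$ solves $\chi(d/dt)s=0$. By observability of $(A,c^\top)$, it equals $c^\top e^{At}v$ for some $v$. The initial states $-v+v'$ and $-v-v'$ then produce the same output $y$, for every $v'$.

Finally, assume that $x,u,\dot u,\dots,u^{(n)}$ are bounded on $[0,\infty)$ and that, for some $\tau>0$,
\begin{equation}\label{pe}
\inf_{t\ge0}\int_t^{t+\tau}w(\theta)^2\,d\theta>0.
\end{equation}
Suppose that the least eigenvalue of the observability Gramian on $[t_k,t_k+\tau]$ tends to zero. By the Arzel\`a--Ascoli theorem, along a subsequence $x(t_k)$ converges and $u(t_k+\cdot)$ converges in $C^{n-1}[0,\tau]$. The limiting trajectory has a singular Gramian and $w\not\equiv0$, which we have just excluded. We collect these facts below.

\begin{thm}\label{thm:one}
Let $y=\frac12(c^\top x)^2$ with $(A,c^\top)$ observable, and let $B$ be arbitrary. Then \eqref{one} is a global immersion with one auxiliary state and an implicit output equation. For an input of class $C^{n-1}$ on a compact interval, \eqref{one} is observable along every trajectory unless $w\equiv0$, in which case \eqref{sys} itself has indistinguishable states. If $x,u,\dots,u^{(n)}$ are bounded and \eqref{pe} holds, then \eqref{one} is uniformly observable.
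\end{thm}

\subsection{Unforced Systems with a Generic Output}

We now keep the output explicit and use the linear part of $h$ instead. A small case shows the mechanism.

\textit{Example 1:} Take $\dot x_1=x_2$, $\dot x_2=u$ and $y=\frac12x_1^2+x_2$, for which $m=3$. The two variables $\xi_0=y$ and $\xi_1=\frac14x_1^3+\frac32x_1x_2$ satisfy
\begin{equation*}
\dot\xi_0=\xi_1-\tfrac12yx_1+u,\qquad
\dot\xi_1=\tfrac32(yx_2+ux_1).
\end{equation*}
The form $x_2^2$ needs no state of its own, because it enters through $yx_2$. The accompanying cubic term is absorbed by $\xi_1$. Without the term $x_2$ in $y$, Theorem~\ref{thm:exact} would rule out any saving with a global explicit output.

From now on, $B=0$, $q=1$ and $n\ge3$. Put $x_0:=1$. For a tuple $P=(P_0,\dots,P_n)$ of real polynomials in one variable $\sigma$, define
\begin{equation*}
\Psi(P):=\sum_{j=0}^nP_j(\mathcal L)(x_jh)\in\mathbb P_3.
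\end{equation*}
Let $\Psi_k$ be the induced map from the tuples of degree less than $k$ to $\mathbb P_3/\mathbb P_1$. These two spaces have dimensions $k(n+1)$ and $n(n+1)(n+5)/6$. One may thus expect $\Psi_k$ to pass from injective to surjective near $k=n(n+5)/6$. The next lemma confirms this, with
\begin{equation*}
k_-:=\Big\lceil\frac{(n+2)^2}{6}\Big\rceil-1,\qquad
\kappa:=\Big\lfloor\frac{(n+2)(n+4)}{6}\Big\rfloor.
\end{equation*}

\begin{lemma}\label{lem:rank}
For almost every $(A,C,d)$, the following hold.
\begin{enumerate}
\item[(a)] The eigenvalues of $\mathcal L$ on $\mathbb P_3$ are simple, $(A,d^\top)$ is observable, $C$ is invertible, and $m=n(n+1)/2$.
\item[(b)] $\Psi_{k_-}$ is injective and $\Psi_{\kappa-1}$ is surjective.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rel}
Under (a) and (b), there is a tuple $P$, with $P_0$ monic of degree $\kappa$ and $\deg P_j<\kappa$ for $j\ge1$, such that $\Psi(P)=b^\top x$ with $(A,b^\top)$ observable.
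\end{lemma}

Fix such a system and such a tuple. Grouping the terms of $\Psi(P)$ by powers of $\mathcal L$, we obtain scalars $\alpha_k$ and vectors $a_k$ with
\begin{equation}\label{ident}
\mathcal L^\kappa h-\sum_{k=0}^{\kappa-1}\mathcal L^{\kappa-1-k}\big((\alpha_k+a_k^\top x)h\big)=b^\top x.
\end{equation}
Define polynomials in $\mathbb P_3$ by
\begin{equation*}
\xi_0:=h,\qquad \xi_{k+1}:=\mathcal L\xi_k-(\alpha_k+a_k^\top x)h.
\end{equation*}
Identity \eqref{ident} says that $\xi_\kappa=b^\top x$. Hence $z=(\xi_0,\dots,\xi_{\kappa-1},x)$ obeys
\begin{subequations}\label{chain}
\begin{align}
\dot\xi_k&=\xi_{k+1}+y\,a_k^\top x+\alpha_ky,\quad 0\le k\le\kappa-2,\\
\dot\xi_{\kappa-1}&=b^\top x+y\,a_{\kappa-1}^\top x+\alpha_{\kappa-1}y,\\
\dot x&=Ax,\qquad y=\xi_0.
\end{align}
\end{subequations}
We write this system as $\dot z=\mathcal A(y)z+\mathcal B(y)$, $y=\mathcal Cz$, with $\mathcal A$ and $\mathcal B$ affine in $y$.

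We next show that $x$ can be recovered along every trajectory. Any solution $(\tilde\xi,\tilde x)$ of $\dot{\tilde z}=\mathcal A(y(t))\tilde z$ satisfies
\begin{equation*}
\tilde\xi_0^{(\kappa)}=b^\top\tilde x+\sum_{k=0}^{\kappa-1}\big(y\,a_k^\top\tilde x\big)^{(\kappa-1-k)}.
\end{equation*}
The sum is a combination of exponentials whose exponents are sums of two or three eigenvalues of $A$. Let $\mathcal F$ be the space of real functions in the span of these exponentials and of the polynomials of degree less than $\kappa$. By (a), $A$ is invertible and none of these exponents is zero. Integrating $\kappa$ times gives, for each $t$,
\begin{equation*}
\tilde\xi_0(t+\theta)=b^\top A^{-\kappa}e^{A\theta}\tilde x(t)+\varphi_t(\theta),\qquad\varphi_t\in\mathcal F.
\end{equation*}
Again by (a), no eigenvalue of $A$ occurs as an exponent in $\mathcal F$. Fix $\tau>0$. Since $(A,b^\top)$ is observable, the $L^2(-\tau,0)$ distance from $b^\top A^{-\kappa}e^{A\theta}v$ to $\mathcal F$ is a norm of $v$. There is therefore a constant $\mu>0$, independent of $t$ and of the trajectory, such that
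\begin{equation}\label{gram}
\int_{t-\tau}^t\tilde\xi_0(\theta)^2\,d\theta\ge\mu\|\tilde x(t)\|^2.
\end{equation}

Now apply the Kalman-type observer of \cite{HL90,BBH96}, with any $\gamma>0$, any $\hat z(0)$ and any $S(0)\succ0$:
\begin{subequations}\label{obs}
\begin{align}
\dot{\hat z}&=\mathcal A(y)\hat z+\mathcal B(y)+S^{-1}\mathcal C^\top(y-\mathcal C\hat z),\\
\dot S&=-\gamma S-\mathcal A(y)^\top S-S\mathcal A(y)+\mathcal C^\top\mathcal C.
\end{align}
\end{subequations}
Let $\Phi$ be the transition matrix of $\mathcal A(y(t))$. Variation of constants shows that $S(t)\succ0$ and that, for $t\ge\tau$,
\begin{equation*}
S(t)\succeq e^{-\gamma\tau}\int_{t-\tau}^t\Phi(\theta,t)^\top\mathcal C^\top\mathcal C\,\Phi(\theta,t)\,d\theta.
\end{equation*}
The function $U=(\hat z-z)^\top S(\hat z-z)$ satisfies $\dot U=-\gamma U-|\mathcal C(\hat z-z)|^2$. Together with \eqref{gram}, this yields
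\begin{equation}\label{conv}
\|\hat x(t)-x(t)\|^2\le\mu^{-1}e^{-\gamma(t-\tau)}U(0),\qquad t\ge\tau.
\end{equation}

It remains to ask whether cubic variables could do better. The injectivity in Lemma~\ref{lem:rank} leaves little room.

\begin{lemma}\label{lem:cubic}
Assume (a) and (b). Let $T(x)=(\xi(x),x)$ be an immersion on some open set, regular somewhere, with all components of $\xi$ in $\mathbb P_3$. Then $\xi$ has at least $k_-$ components.
\end{lemma}

We arrive at the following statement.

\begin{thm}\label{thm:third}
Let $B=0$, $q=1$ and $n\ge3$. For almost every $(A,C,d)$, one has $m=n(n+1)/2$, and the following hold.
\begin{enumerate}
\item[(i)] System \eqref{chain} is a global immersion with explicit output and $\lfloor(n+2)(n+4)/6\rfloor$ auxiliary states. For every $\gamma>0$ and all initial conditions, the observer \eqref{obs} satisfies \eqref{conv}.
\item[(ii)] Every immersion that is regular somewhere and appends polynomials of degree at most three to $x$ has at least $(n+2)^2/6-1$ auxiliary states.
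\end{enumerate}
\end{thm}

\textit{Example 2:} The count in (i) is smaller than $m$ for every $n\ge3$. For $n=30$ and generic $(A,C,d)$, the construction of \cite{BTHD} adds $465$ states, whatever $B$ is. With $B=0$, the least number of cubic auxiliary states lies between $170$ and $181$. With $B=I_n$, every immersion that is regular somewhere adds at least $435$ states, and a global one with explicit output adds at least $465$. The true minimum thus depends on $B$, although $m$ does not.

\begin{rem}
Theorem~\ref{thm:third} concerns the dimension of the immersion. For $B=0$, the model \eqref{bil} is time-invariant and can be used with a constant gain, so \eqref{obs} need not be the cheaper observer. In Theorem~\ref{thm:one} both models are time-varying. There the side of the Riccati matrix drops from as much as $n(n+3)/2$ to $n+1$.
\end{rem}

\section{Conclusion}

We have examined how far output injection can shorten the immersion of a linear system with quadratic outputs. If a trajectory can stay at critical points of the output and the output equation is regular there, the count of \cite{BTHD} is optimal among all smooth immersions. For a fully actuated system with one nondegenerate output, it is optimal within the factor $(n-1)/(n+1)$ under regularity at a single point. On the other hand, an implicit output equation reduces it to one for a squared linear output, and cubic states reduce it to about a third for generic unforced single-output systems. Two questions remain open. We do not know whether immersions of higher degree can go below $n^2/6$ in the unforced case. Nor do we know the minimum for generic systems with few inputs and $d\ne0$, where Theorem~\ref{thm:local}(ii) is weak.

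\appendix
\subsection{Proof of Lemma \ref{lem:var}}

The space $\mathcal Y_2(E)$ is the image of $\mathbb X:=\spn\{vv^\top:v\in E\}$ under the map $X\mapsto(\tr(e^{A^\top t}C_ie^{At}X))_{i=1}^q$, whose kernel is $\mathbb X\cap\mathbb S^\perp$. Its dimension is therefore the rank of the trace pairing between $\mathbb S$ and $\mathbb X$. This rank is $m(E)$.

Let $\bar u$ be the input of $\bar x$, and put $\bar y=h(\bar x)$ and $\bar z=T(\bar x)$. With $J^+=(J^\top J)^{-1}J^\top$, define the continuous matrices
\begin{align*}
F(t)&:=\mathcal A(\bar u,\bar y),\qquad H(t):=J(\bar x)^+\mathcal C(\bar y),\\
G(t)&:=\frac{\partial}{\partial y}\big[\mathcal A(\bar u,y)\bar z+\mathcal B(\bar u,y)\big]_{y=\bar y}.
\end{align*}
Let $\mathcal O$ be the linear map that sends $\zeta(0)\in\R^N$ to the function $H\zeta$ on $[0,\tau]$, where $\dot\zeta=(F+GH)\zeta$.

For $v\in\R^n$ and small $\varepsilon$, the curve $x_\varepsilon=\bar x+\varepsilon e^{At}v$ is a trajectory in $\Omega$ with the same input. Expand
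\begin{align*}
h(x_\varepsilon)&=\bar y+\varepsilon\eta_1+\varepsilon^2\eta_2,\\
T(x_\varepsilon)&=\bar z+\varepsilon\zeta_1+\varepsilon^2\zeta_2+O(\varepsilon^3),
\end{align*}
where $\eta_1=Dh(\bar x)e^{At}v$ and $\eta_2=\frac12(v^\top e^{A^\top t}C_ie^{At}v)_{i=1}^q$. Since $T$ is smooth and $\bar x$ is $C^1$, the expansions may be differentiated in $t$. The terms of order $\varepsilon$ in \eqref{ext} are
\begin{equation*}
\dot\zeta_1=F\zeta_1+G\eta_1,\qquad J(\bar x)\eta_1=\mathcal C(\bar y)\zeta_1.
\end{equation*}
Thus $\eta_1=H\zeta_1$, and so $\eta_1=\mathcal O\,DT(\bar x(0))v$. The image of $\mathcal O$ therefore contains $\mathcal Y_1$. Its kernel contains $DT(\bar x(0))E$, which has the same dimension as $E$.

Now let $v\in E$, so that $\eta_1=0$. The terms of order $\varepsilon^2$ that are products of first-order terms all contain $\eta_1$, because \eqref{ext} is affine in $z$. What remains is
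\begin{equation*}
\dot\zeta_2=F\zeta_2+G\eta_2,\qquad J(\bar x)\eta_2=\mathcal C(\bar y)\zeta_2.
\end{equation*}
Hence $\eta_2=\mathcal O\zeta_2(0)$, and the image of $\mathcal O$ contains $\mathcal Y_2(E)$ as well. The rank--nullity theorem gives \eqref{count}.

\subsection{Proof of Lemma \ref{lem:restr}}

For $g\ne0$, the quadratic forms that vanish on $g^\perp$ make up the $n$-dimensional space $K_g=\{gv^\top+vg^\top\}$. Thus
\begin{equation*}
m(g^\perp)=\dim(\mathbb S+K_g)-n.
\end{equation*}
The dimension on the right is the rank of a matrix whose entries are real polynomials in $g$. It suffices to reach the required rank at one \emph{complex} $g$, since a nonzero minor is then nonzero at almost every real $g$.

Complexify all spaces and use the Hermitian Frobenius product. Let $\Pi$ and $\Pi_g$ be the orthogonal projections onto $\mathbb S$ and $K_g^\perp$. The unitary group acts irreducibly on the complex symmetric matrices by $X\mapsto QXQ^\top$, and this action sends $K_g$ to $K_{Qg}$. By Schur's lemma, the average of $\Pi_g$ over the complex unit sphere is a multiple of the identity. Comparing traces, the multiple is
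\begin{equation*}
\frac{n(n-1)/2}{n(n+1)/2}=\frac{n-1}{n+1}.
\end{equation*}
So $\tr(\Pi\,\Pi_g\Pi)\ge\frac{n-1}{n+1}m$ for some $g$. The eigenvalues of $\Pi\,\Pi_g\Pi$ lie in $[0,1]$, so its rank is at least its trace. This rank equals $\dim\Pi_g\mathbb S=\dim(\mathbb S+K_g)-n$.

\subsection{Proof of Lemma \ref{lem:rank}}

Each property fails on an algebraic set of triples $(A,C,d)$, so it is enough to give one example for each. Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with real entries that are linearly independent over $\mathbb Q$, and put $\lambda_0=0$. The monomials are eigenvectors of $\mathcal L$ with distinct eigenvalues. Hence (a) holds for any invertible $C$ and any $d$ whose entries are all nonzero.

We turn to (b). Call a multiset $I=\{a,b,c\}$ of elements of $\{0,\dots,n\}$ a \emph{triple} if it contains $0$ at most once. The monomials $x_I=x_ax_bx_c$ form a basis of $\mathbb P_3/\mathbb P_1$, and their eigenvalues $\lambda_I=\lambda_a+\lambda_b+\lambda_c$ are distinct.

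Arrange the $r:=n+1$ indices on a cycle. Give the pairs $\{a,b\}\ne\{0,0\}$ distinct positive integer weights $\omega(a,b)$ subject to two rules. Every pair $\{a,a\}$ is heavier than every pair of distinct indices. Among pairs of distinct indices, a larger distance on the cycle means a larger weight. Take
\begin{equation*}
h=\sum_{\{a,b\}\ne\{0,0\}}M^{\omega(a,b)}x_ax_b,\qquad M>1.
\end{equation*}
The \emph{owner} of a triple is the unique index whose removal leaves the heaviest pair. Let $n_j$ be the number of triples owned by $j$.

The coefficient of $x_I$ in $\mathcal L^i(x_jh)$ is $\lambda_I^iM^{\omega(I-j)}$ if $j\in I$, and zero otherwise. Here $I-j$ is $I$ with one copy of $j$ removed. These coefficients form the matrix of $\Psi_k$, with rows indexed by $I$ and columns by $(j,i)$, $0\le i<k$. Divide each row by its highest power of $M$ and let $M\to\infty$. In row $I$, only the columns of the owner of $I$ survive. The limit is block diagonal, and its $j$th block is an $n_j\times k$ Vandermonde matrix with distinct nodes. For large $M$, it follows that $\Psi_k$ is injective if $k\le\min_jn_j$ and surjective if $k\ge\max_jn_j$.

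It remains to estimate $n_j$. A triple $\{a,a,j\}$ is owned by $j$, and $a$ ranges over $1,\dots,n$. So each index owns exactly $n$ triples with a repetition.

Three distinct indices cut the cycle into arcs of lengths $l_1\ge l_2\ge l_3\ge1$. Their mutual distances are $\min(l_1,l_2+l_3)$, $l_2$ and $l_3$. There are three cases.
\begin{itemize}
\item If $l_1>l_2$, the first distance is strictly the largest. The only candidate for ownership is the index that is not an endpoint of the longest arc.
\item If $l_1=l_2>l_3$, the candidates are the two endpoints of the shortest arc.
\item If $l_1=l_2=l_3$, all three indices are candidates.
\end{itemize}
Sharing each triple equally among its candidates is a rule invariant under rotation. It therefore gives each index $\binom r3/r=n(n-1)/6$.

We compare true ownership with this share. The second case has arcs $(l,l,r-2l)$ with $r/3<l<r/2$. For each such $l$, an index is a candidate in exactly two triples, which causes a discrepancy of at most one. If $3\nmid r$, there are at most $\frac{r-1}2-\frac{r+1}3+1=\frac{r+1}6$ values of $l$, and the third case does not occur. If $3\mid r$, there are at most $\frac{r-1}2-\frac r3=\frac{r-3}6$ values. Each index then also lies in one triple of the third kind, which adds at most $\frac23$. In both situations,
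\begin{equation*}
\Big|n_j-\frac{n(n+5)}6\Big|\le\frac{r+1}{6}=\frac{n+2}6.
\end{equation*}
Since $n_j$ is an integer, this is $k_-\le n_j\le\kappa-1$, and (b) follows.

\subsection{Proof of Lemma \ref{lem:rel}}

Let $\mathcal R=\{P:\Psi(P)\in\mathbb P_1\}$. This is an $\R[\sigma]$-module, because $\Psi(\sigma P)=\mathcal L\Psi(P)$. Let $\mathcal R_0$ be the real vector space of its elements of degree less than $\kappa$.

Since $\Psi_{\kappa-1}$ is surjective, $\mathcal R_0$ contains, for each $j=0,\dots,n$, a tuple
\begin{equation*}
R^j=\sigma^{\kappa-1}e_j+(\text{terms of degree}<\kappa-1),
\end{equation*}
where $e_j$ is the $j$th coordinate vector. Division by the $R^j$ reduces any element of $\mathcal R$ to one of degree less than $\kappa-1$. Hence $\mathcal R_0$ generates $\mathcal R$.

Let $\pi$ be the characteristic polynomial of $\mathcal L$ on $\mathbb P_3/\mathbb P_1$. By the Cayley--Hamilton theorem, $\pi e_0\in\mathcal R$. By (a), $\pi(\lambda)\ne0$ for every eigenvalue $\lambda$ of $A$. The map $P\mapsto P_0(\lambda)$ is thus nonzero on $\mathcal R$, and hence on the generating set $\mathcal R_0$.

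A real affine space is not a finite union of proper affine subspaces. We can therefore choose $P\in\sigma R^0+\mathcal R_0$ with $P_0(\lambda)\ne0$ for all eigenvalues $\lambda$ of $A$. This tuple has the required degrees, and $\Psi(P)\in\mathbb P_1$. The only term of degree at most one in the polynomials $x_jh$ is the term $d^\top x$ of $x_0h$. Thus $\Psi(P)=b^\top x$ with $b^\top=d^\top P_0(A)$. The matrix $P_0(A)$ is invertible and commutes with $A$, so $(A,b^\top)$ is observable.

\subsection{Proof of Lemma \ref{lem:cubic}}

Choose a regular point $x^*$ with $Dh(x^*)\ne0$. Put $y^*=h(x^*)$ and $\Sigma=\{x\in\Omega:h(x)=y^*\}$. Since $\rank C=n\ge3$, the polynomial $h-y^*$ is irreducible over $\mathbb C$.

Any polynomial that vanishes on $\Sigma$ is divisible by $h-y^*$. Indeed, near $x^*$ the set $\Sigma$ is the graph of a real analytic function. Complexifying this graph shows that the polynomial vanishes on an open piece of the irreducible complex hypersurface $h=y^*$. It then vanishes on the whole hypersurface, and the Nullstellensatz applies.

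Let $V$ be the sum of $\mathbb P_1$ and the span of the components of $\xi$. By \eqref{imm:dyn} with $u=0$, for each $f\in V$ the polynomial $\mathcal Lf$ agrees on $\Sigma$ with an element of $V$. The difference lies in $\mathbb P_3$, and hence in $(h-y^*)\mathbb P_1$. As $\mathbb P_1\subset V$, we obtain
\begin{equation}\label{ci}
\mathcal LV\subset V+h\,\mathbb P_1.
\end{equation}

The components of $\mathcal C(y^*)T(x)-\mathcal D(y^*)$ belong to $V$ and vanish on $\Sigma$. Differentiating \eqref{imm:out} shows that their Jacobian at $x^*$ is $J(x^*)Dh(x^*)\ne0$. One of them is therefore $(h-y^*)\ell_0$ with $0\ne\ell_0\in\mathbb P_1$, so that $f_0:=h\ell_0\in V$.

Using \eqref{ci}, choose $\ell_k\in\mathbb P_1$ successively so that $f_k:=\mathcal Lf_{k-1}+h\ell_k$ lies in $V$. Then
\begin{equation*}
f_k=\sum_{i=0}^k\mathcal L^{k-i}(h\ell_i)
\end{equation*}
is the image under $\Psi$ of a tuple of degree exactly $k$, because $\ell_0\ne0$. Tuples of distinct degrees are linearly independent, and $\Psi_{k_-}$ is injective. Hence $f_0,\dots,f_{k_--1}$ are independent modulo $\mathbb P_1$, which gives $\dim(V/\mathbb P_1)\ge k_-$.

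\end{document}
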